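\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cb}[1]{[#1]\,}
\newcommand{\cd}[1]{\langle #1\rangle\,}
\newcommand{\tr}[1]{#1^{\sharp}}
\newcommand{\ET}{\textnormal{\textsc{ExpTime}}}

\title{Reducing the Alternating-Time $\mu$-Calculus With Disjunctive
  Explicit Strategies to the Modal $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The alternating-time $\mu$-calculus with disjunctive explicit
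  strategies (AMCDES) describes what a coalition can achieve when some
  of its opponents must choose from a given set of named joint moves.
  By definition of the logic, this set is a singleton in modalities
  that mention all agents. Humml, Schr\"oder, and Pattinson proved
  that satisfiability in the AMCDES is \ET-complete, using coalgebraic
  tableau rules whose completeness rests on a set-valued form of
  first-order resolution. We give a short proof of their theorem by a
  polynomial-time reduction to satisfiability in the ordinary modal
  $\mu$-calculus. The reduction rewrites each modality in basic modal
  logic and leaves the fixpoint operators unchanged. Its correctness
  follows from two explicit model constructions, each checked by one
  induction on formulae. The only results imported for the upper bound
  are the \ET{} bound and the finite model property of the modal
  $\mu$-calculus. The proof covers unguarded formulae and allows the
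  set of agents to be part of the input.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alternating-time temporal logic (ATL) and the alternating-time
$\mu$-calculus (AMC)~\cite{AHK02} are logics for games in which several
agents move simultaneously. Their basic modality asserts that a
coalition can secure a goal against all behaviours of the other agents.
One often wants to assume something about these behaviours. In ATL with
explicit strategies~\cite{WHW07}, agents can be bound to named
strategies. The \emph{AMC with disjunctive explicit strategies
(AMCDES)} of Humml, Schr\"oder, and Pattinson~\cite{GSP21,HSP23} has
arbitrary fixpoints and more liberal commitments: the formula
$\cb{C,O}\phi$ asserts that the coalition~$C$ can secure~$\phi$ in one
step if certain other agents keep to the set~$O$ of named joint moves.
When these agents and~$C$ together comprise all agents, the syntax
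requires~$O$ to be a singleton.

The main theorem of~\cite{HSP23} states that satisfiability in the
AMCDES is \ET-complete. Its proof introduces a set-valued first-order
resolution calculus, proves it complete, and develops a notion of
equationally complete model to obtain finite sets of moves. An analysis
of resolution proofs then establishes the completeness of two tableau
rules, the main one having seven side conditions. Finally, a general
theorem on coalgebraic $\mu$-calculi~\cite{CKP11} turns the rules into
an algorithm.

We prove the same theorem without any of these tools, by translating
each AMCDES formula in polynomial time into an equisatisfiable formula
of the ordinary modal $\mu$-calculus. The translation rests on two
observations. First, the only moves that need to be told apart are the
named ones and, at each state, one witness for each occurrence of a
box $[C,O]$. These moves can be represented by propositional atoms,
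which we call \emph{tokens}. Second, an occurrence of the dual modality
$\langle C,O\rangle$ either is equivalent to a box or leaves some agent
unconstrained. Suppose that every agent plays a number along with a
token, and that the sum of the numbers selects among the outcomes
permitted by the tokens. Then one unconstrained agent can select any
permitted outcome. Thus the diamonds never compete for a joint move,
and no analysis of their interaction is needed. Strategy disjunction
becomes a plain disjunction over tokens.

We prove the correctness of the reduction from first principles. The
results that we import (Theorem~\ref{thm:classical}) are classical
facts about Kripke models, and involve neither agents nor strategies.

\paragraph*{Related Work}
The proof in~\cite{GSP21,HSP23} is the only earlier proof of the theorem
that we know of, and several of our ingredients have counterparts there.
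Our tokens for boxes correspond to its Skolem constants. It also adds up
group elements attached to moves, in order to imitate the occurs check
of unification, and it points out that a grand coalition diamond
expresses enforcement. Moreover, \cite[Appendix~B]{HSP23} treats the
basic AMC without grand coalition modalities by means of
non-deterministic outcomes and a refusal move; our
Lemma~\ref{lem:complete} carries this idea over to the full AMCDES.

Selecting outcomes by modular sums goes back at least to Pauly's
representation theorem~\cite{Pauly02}. Moves that vote for a formula are
familiar from decision procedures for ATL~\cite{GD06,WLWW06}. For the
AMC, the \ET{} bound is due to Schewe and Finkbeiner~\cite{SF06}.
Guelev~\cite{Guelev13} reduces validity in a fragment of epistemic ATL
to validity in epistemic CTL, likewise recording moves in atoms.
Hausmann and Schr\"oder~\cite{HS24} remove the need for tableau rules and
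guardedness from the coalgebraic upper bound, but their result still
requires a one-step satisfiability algorithm for the logic at hand. Our
way of forcing exponentially many combinations of tokens by a short
formula follows Ladner~\cite{Ladner77}. That one witness per state and
box suffices in the presence of fixpoints is a form of positional
determinacy; compare the choice functions of Streett and
Emerson~\cite{SE89} and Arnold's selection property~\cite{Arnold97}. We
prove the form that we need directly.

\paragraph*{Organization}
Section~\ref{sec:amcdes} defines the logic, and Section~\ref{sec:mu}
states the classical results that we use. The translation is given in
Section~\ref{sec:translation}. In Section~\ref{sec:sat}, we prove it
correct and deduce the main theorem.

\section{AMC With Disjunctive Explicit Strategies}\label{sec:amcdes}

The following definitions are those of~\cite{HSP23}, up to notation. We
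are given a non-empty set~$\At$ of \emph{atoms}, an infinite set~$V$ of
\emph{variables}, a set $\Sigma=\{1,\dots,n\}$ of \emph{agents} with
$n\ge1$, and a set~$M_j$ of \emph{explicit moves} for each agent~$j$.

\begin{defn}\label{def:syntax}
  The \emph{formulae} of the AMCDES are generated by
  \[
    \phi,\psi::= p\mid\neg p\mid x\mid\top\mid\bot\mid\phi\land\psi\mid
    \phi\lor\psi\mid\cb{C,O}\phi\mid\cd{C,O}\phi\mid
    \mu x.\,\phi\mid\nu x.\,\phi.
  \]
  Here $p\in\At$, $x\in V$, and $C\subseteq\Sigma$. The finite set
  $O\subseteq\prod_{j\in\Ag(O)}M_j$ is given as a list, and comes with a
  set $\Ag(O)\subseteq\Sigma\setminus C$ of agents. We call $[C,O]$ a
  \emph{box} and $\langle C,O\rangle$ a \emph{diamond}. If
  $C\cup\Ag(O)=\Sigma$, then these are \emph{grand coalition
  modalities}, and~$O$ must be a singleton.
\end{defn}

\begin{defn}
  A \emph{concurrent game structure with explicit strategies
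  (CGSES)}~$S$ has a finite set~$W$ of states. Each state~$w$ carries a
  set of atoms true at~$w$; for each agent~$j$, a finite non-empty
  set~$A^w_j$ of \emph{moves} and a map
  $\iota^w_j\colon M_j\to A^w_j$; and an \emph{outcome function}
  $f^w\colon A^w_\Sigma\to W$, where we write
  $A^w_C=\prod_{j\in C}A^w_j$. A joint move $m\in A^w_\Sigma$ is an
  \emph{$O$-move} if there is $r\in O$ such that $m_j=\iota^w_j(r_j)$
  for all $j\in\Ag(O)$.
\end{defn}

Under a valuation $\sigma\colon V\to\Pow W$, a formula~$\phi$ denotes a
set $\Sem{\phi}^\sigma_S\subseteq W$. Atoms, variables, and Boolean
operators have their usual meaning, and $\mu x.\,\psi$ and
$\nu x.\,\psi$ denote the least and the greatest fixpoint of
$Y\mapsto\Sem{\psi}_S^{\sigma[x\mapsto Y]}$. For the modalities,
\begin{itemize}
\item $w\in\Sem{\cb{C,O}\psi}^\sigma_S$ iff there is $m_C\in A^w_C$,
  called a \emph{witness}, such that $f^w(m)\in\Sem{\psi}^\sigma_S$ for
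  every $O$-move~$m$ extending~$m_C$;
\item $w\in\Sem{\cd{C,O}\psi}^\sigma_S$ iff every $m_C\in A^w_C$ extends
  to an $O$-move~$m$ such that $f^w(m)\in\Sem{\psi}^\sigma_S$.
\end{itemize}
We order valuations by pointwise inclusion; then $\Sem{\phi}^\sigma_S$
is monotone in~$\sigma$. A formula~$\phi$ is \emph{satisfiable} if
$\Sem{\phi}^\sigma_S\neq\emptyset$ for some~$S$ and~$\sigma$.

\begin{remark}\label{rem:normal}
  A grand coalition diamond $\cd{C,\{r\}}\psi$ is equivalent to
  $\cb{\emptyset,\{r\}}\psi$. Indeed, each joint move of~$C$ extends to
  exactly one $\{r\}$-move, so both formulae say that all $\{r\}$-moves
  lead to~$\psi$. We can therefore eliminate grand coalition diamonds in
  linear time.
\end{remark}

\section{Preliminaries: The Modal \texorpdfstring{$\mu$}{mu}-Calculus}
\label{sec:mu}

The \emph{modal $\mu$-calculus} has the grammar of
Definition~\ref{def:syntax} with~$\Box$ and~$\Diamond$ as its only
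modalities, over an unlimited supply of atoms. It is interpreted over
\emph{Kripke models}~$K$, which consist of a set of states, a transition
relation~$\to$, and a set of true atoms for each state. The modalities
$\Box$ and~$\Diamond$ quantify universally and existentially over
successors. We write $u\models\phi$ for $u\in\Sem{\phi}^\sigma_K$
when~$K$ and~$\sigma$ are understood, and $\Box^k$ and~$\to^k$ for
$k$-fold iterates. For a propositional formula~$\alpha$ over atoms,
$\alpha\Rightarrow\phi$ is the disjunction of~$\phi$ with the negation
normal form of~$\neg\alpha$. A model is \emph{serial} if every state has
a successor.

\begin{theorem}[Classical results]\label{thm:classical}
  The following hold for the modal $\mu$-calculus.
  \begin{enumerate}
  \item\label{it:upper} Satisfiability is in \ET{}
    \textup{(\cite{EJ99}; see~\cite{FL13} for an explicit treatment of
    unguarded formulae)}.
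  \item\label{it:fmp} Every satisfiable formula has a finite
    model~\textup{\cite{Kozen88,SE89}}.
  \item\label{it:lower} Satisfiability over finite serial models is
    \ET-hard, even with a single atom.
  \end{enumerate}
\end{theorem}

Item~\ref{it:lower} is inherited from CTL, which is interpreted over
serial models, embeds linearly into the modal $\mu$-calculus, has the
finite model property~\cite{EH85}, and is \ET-hard~\cite{FL79,EH85} even
with one atom~\cite{RS18}.

\section{Encoding Joint Moves in Modal Logic}\label{sec:translation}

Fix an AMCDES formula~$\chi$. By Remark~\ref{rem:normal}, \emph{we assume
that~$\chi$ contains no grand coalition diamonds}. Give each occurrence
of a box in~$\chi$ its own \emph{label}~$b$, written $[C,O]_b$. The
finite set~$T_j$ of \emph{tokens} of agent~$j$ consists of
\begin{itemize}
\item a fresh atom $p_{j,r}$ for each $r\in M_j$ occurring in~$\chi$
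  (`$j$ plays~$r$');
\item a fresh atom $q_{j,b}$ for each label~$b$ (`$j$ plays its part of
  the witness for~$b$'); and
\item the formula~$\top$, which commits~$j$ to nothing.
\end{itemize}
For $C\subseteq\Sigma$, put $T^C_j=T_j$ if $j\in C$, and
$T^C_j=\{\top\}$ otherwise. We define
\[
  \Ans_C(\phi)\;=\;\Diamond\Bigl(\Box^n\Diamond\phi\;\land\;
  \bigwedge_{j=1}^n\;\bigwedge_{t\in T^C_j}
  \Box^{j-1}\Diamond\,\Box^{n+1-j}\,t\Bigr).
\]
This formula lets the agents of~$C$ choose tokens one after the other,
and demands an answer satisfying~$\phi$ to each choice:

\begin{lemma}\label{lem:answer}
  Let $w\models\Ans_C(\phi)$ in a Kripke model, and let $t_j\in T_j$ for
  $j\in C$. Then there is a state~$u$ such that $w\to^{n+2}u$ and
  $u\models\phi\land\bigwedge_{j\in C}t_j$.
\end{lemma}
\begin{proof}
  Put $t_j=\top$ for $j\notin C$, and let~$u_0$ be a successor of~$w$
  that satisfies the formula in parentheses. Using its conjuncts for
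  $t_1,\dots,t_n$ in turn, we find a path $u_0\to u_1\to\dots\to u_n$
  with $u_j\models\Box^{n+1-j}t_j$ for $j=1,\dots,n$. Since
  $u_0\models\Box^n\Diamond\phi$, some successor~$u$ of~$u_n$
  satisfies~$\phi$. It satisfies each~$t_j$ because
  $u_j\to^{n+1-j}u$.
\end{proof}

\begin{defn}[Translation]\label{def:translation}
  Put $\widehat O=\bigvee_{r\in O}\bigwedge_{j\in\Ag(O)}p_{j,r_j}$. The
  translation $\phi\mapsto\tr\phi$ of subformulae of~$\chi$ fixes
  literals, variables, $\top$, and~$\bot$, commutes with $\land$,
  $\lor$, $\mu x$, and~$\nu x$, and acts on modalities by
  \begin{align*}
    \tr{(\cd{C,O}\psi)}
    &=\Ans_C\bigl(\widehat O\land\Diamond\tr\psi\bigr),\\
    \tr{([C,O]_b\,\psi)}
    &=\Ans_\Sigma(\Diamond\top)\land
      \Box^{n+2}\Bigl(\bigl(\widehat O\land
      \textstyle\bigwedge_{j\in C}q_{j,b}\bigr)
      \Rightarrow\Box\tr\psi\Bigr).
  \end{align*}
\end{defn}

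One round of the game thus takes $n+3$ transitions. The first $n+2$ lead
to a state that represents a joint move, and the last leads to its
outcome. The conjunct $\Ans_\Sigma(\Diamond\top)$ ensures that every
combination of tokens has an outcome.

Each modal clause uses~$\tr\psi$ exactly once. Since
$|T_j|\le|\chi|+1$, it adds $\mathcal O(n^2|\chi|)$ symbols.
Hence~$\tr\chi$ has $\mathcal O(n^2|\chi|^2)$ symbols, and can be
computed in time polynomial in~$n$ and~$|\chi|$.

\section{AMCDES Satisfiability}\label{sec:sat}

We show that~$\chi$ and~$\tr\chi$ are equisatisfiable. To pass from a
game structure to a Kripke model, we split each round into single
transitions.

\begin{lemma}[Soundness]\label{lem:sound}
  If~$\chi$ is satisfiable, then so is~$\tr\chi$.
\end{lemma}
\begin{proof}
  Let~$S$ be a CGSES with state set~$W$. Consider the Kripke frame whose
  states and transitions are those on the paths
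  \[
    w\to(w,C,())\to(w,C,(s_1))\to\dots\to(w,C,(s_1,\dots,s_n))
    \to(w,m)\to f^w(m),
  \]
  where $w\in W$, $C\subseteq\Sigma$, and $s,m\in A^w_\Sigma$ agree
  on~$C$. The pairs and triples are new states. The states reached
  from $w\in W$ in $n+2$ steps are exactly the pairs $(w,m)$, and
  $f^w(m)$ is the only successor of~$(w,m)$.

  A \emph{selection}~$e$ consists of a joint move
  $e_b(w)\in A^w_\Sigma$ for each label~$b$ and each $w\in W$. It turns
  the frame into a model~$K_e$ as follows. The atoms of~$\At$ hold at
  $w\in W$ as they do in~$S$; we put
  \[
    (w,m)\models p_{j,r}\iff m_j=\iota^w_j(r),\qquad
    (w,m)\models q_{j,b}\iff m_j=e_b(w)_j;
  \]
  and atoms are false in all other cases. Thus
  $(w,m)\models\widehat O$ iff~$m$ is an $O$-move. Moreover, for every
  selection, valuation, and modal $\mu$-calculus formula~$\theta$,
  \begin{equation}\label{eq:ans}
    \text{if each $m_C\in A^w_C$ extends to some $m$ with
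      $(w,m)\models\theta$, then $w\models\Ans_C(\theta)$.}
  \end{equation}
  To see this, take the successor $(w,C,())$ of~$w$, which satisfies
  $\Box^n\Diamond\theta$ by hypothesis. For $j\in C$ and $t\in T_j$,
  there is $a\in A^w_j$ such that~$t$ holds at all $(w,m)$ with
  $m_j=a$. Every state $(w,C,(s_1,\dots,s_{j-1}))$ therefore has a
  successor satisfying $\Box^{n+1-j}t$, obtained by appending~$a$. For
  $j\notin C$ we have $t=\top$, and can append any move.

  It remains to choose~$e$. A witness must serve throughout the
  iteration of the enclosing fixpoints, so we treat several valuations
  at once. By a \emph{chain} we mean a finite, totally ordered set of
  valuations $V\to\Pow W$. These are also valuations over each~$K_e$.

  \medskip\noindent\textbf{Claim.} \emph{For each subformula
  occurrence~$\phi$ in~$\chi$ and each chain~$\Gamma$, one can fix
  the~$e_b$ for the labels~$b$ in~$\phi$ so that, however the
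  remaining~$e_b$ are chosen,}
  \[
    \Sem{\phi}^\sigma_S\subseteq\Sem{\tr\phi}^\sigma_{K_e}
    \qquad\text{for all }\sigma\in\Gamma.
  \]
  The lemma follows by taking $\phi=\chi$ and a singleton chain. We
  prove the claim by induction on~$\phi$. It is trivial for literals,
  variables, $\top$, and~$\bot$. For~$\land$ and~$\lor$, we combine the
  choices for the two arguments, which have no label in common.

  \emph{Case $\phi=\cd{C,O}\psi$.} Apply the inductive hypothesis
  to~$\psi$ and~$\Gamma$, and then~\eqref{eq:ans} to
  $\theta=\widehat O\land\Diamond\tr\psi$.

  \emph{Case $\phi=[C,O]_b\,\psi$.} Apply the inductive hypothesis
  to~$\psi$ and~$\Gamma$; this leaves~$e_b$ open. For $w\in W$, take the
  least $\sigma\in\Gamma$ with $w\in\Sem{\phi}^\sigma_S$, and let
  $e_b(w)$ extend a witness for this fact. If there is no such~$\sigma$,
  choose $e_b(w)$ arbitrarily. By monotonicity, the same witness works
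  for \emph{every} $\sigma\in\Gamma$ with $w\in\Sem{\phi}^\sigma_S$. Fix
  such a~$\sigma$. If
  $(w,m)\models\widehat O\land\bigwedge_{j\in C}q_{j,b}$, then~$m$ is an
  $O$-move extending the witness, so
  $f^w(m)\in\Sem{\psi}^\sigma_S\subseteq\Sem{\tr\psi}^\sigma_{K_e}$.
  Hence~$w$ satisfies the second conjunct of~$\tr\phi$. It satisfies the
  first by~\eqref{eq:ans}.

  \emph{Case $\phi=\nu x.\,\psi$.} Put $Z_\sigma=\Sem{\phi}^\sigma_S$.
  By monotonicity, the valuations $\sigma[x\mapsto Z_\sigma]$ for
  $\sigma\in\Gamma$ form a chain. The inductive hypothesis for~$\psi$
  and this chain gives
  \[
    Z_\sigma=\Sem{\psi}_S^{\sigma[x\mapsto Z_\sigma]}
    \subseteq\Sem{\tr\psi}_{K_e}^{\sigma[x\mapsto Z_\sigma]}.
  \]
  So~$Z_\sigma$ is a postfixpoint, and is contained in the greatest
  fixpoint $\Sem{\tr\phi}^\sigma_{K_e}$.

  \emph{Case $\phi=\mu x.\,\psi$.} List~$\Gamma$ as
  $\sigma_1\le\dots\le\sigma_N$, with each valuation occurring $|W|$
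  times. Put
  \[
    Y_0=\emptyset,\qquad
    Y_i=\Sem{\psi}_S^{\sigma_i[x\mapsto Y_{i-1}]}\quad(1\le i\le N).
  \]
  By monotonicity and induction on~$i$, the~$Y_i$ are ascending. So the
  valuations $\sigma_i[x\mapsto Y_{i-1}]$ form a chain, to which we
  apply the inductive hypothesis for~$\psi$. For any resulting~$e$, the
  sets $Z_0=\emptyset$ and $Z_i=\Sem{\tr\phi}^{\sigma_i}_{K_e}$ are also
  ascending. We have $Y_i\subseteq Z_i$ for all~$i$, because
  $Y_{i-1}\subseteq Z_{i-1}\subseteq Z_i$ implies
  \[
    Y_i\subseteq\Sem{\tr\psi}_{K_e}^{\sigma_i[x\mapsto Y_{i-1}]}
    \subseteq\Sem{\tr\psi}_{K_e}^{\sigma_i[x\mapsto Z_i]}=Z_i.
  \]
  Given $\sigma\in\Gamma$, let~$i$ be the last index with
  $\sigma_i=\sigma$, and put $F(Y)=\Sem{\psi}_S^{\sigma[x\mapsto Y]}$.
  Iteration of~$F$ from~$\emptyset$ reaches the least fixpoint
  within~$|W|$ steps, so
  \[
    \Sem{\phi}^\sigma_S=F^{|W|}(\emptyset)\subseteq
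    F^{|W|}(Y_{i-|W|})=Y_i\subseteq Z_i=\Sem{\tr\phi}^\sigma_{K_e}.
    \qedhere
  \]
\end{proof}

For the converse, we put a game on the states of a given Kripke model.

\begin{lemma}[Completeness]\label{lem:complete}
  If~$\tr\chi$ is satisfiable, then so is~$\chi$.
\end{lemma}
\begin{proof}
  By Theorem~\ref{thm:classical}(\ref{it:fmp}), $\tr\chi$ has a finite
  model~$K$. Identify its state set~$W$ with the cyclic group of
  order~$|W|$. For $w\in W$ and $t\in T_1\times\dots\times T_n$, put
  \[
    \Out(w,t)=\{w'\in W\mid w\to^{n+2}u\to w'
    \text{ for some }u\models t_1\land\dots\land t_n\}.
  \]
  We define a CGSES~$S$ on~$W$, in which the atoms of~$\At$ hold as
  in~$K$. The moves of agent~$j$ are $A^w_j=T_j\times W$. We put
  $\iota^w_j(r)=(p_{j,r},0)$ if $r\in M_j$ occurs in~$\chi$, and
  $\iota^w_j(r)=(\top,0)$ otherwise. For a joint move
  $m=((t_1,z_1),\dots,(t_n,z_n))$ with tokens $t=(t_1,\dots,t_n)$, let
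  \[
    f^w(m)=\begin{cases}
      z_1+\dots+z_n&\text{if this sum lies in }\Out(w,t),\\
      w&\text{if }\Out(w,t)=\emptyset,\\
      \text{any element of }\Out(w,t)&\text{otherwise.}
    \end{cases}
  \]
  It suffices to show
  $\Sem{\tr\phi}^\sigma_K\subseteq\Sem{\phi}^\sigma_S$ for all
  subformula occurrences~$\phi$ in~$\chi$ and all~$\sigma$. We use
  induction on~$\phi$. The cases for literals, variables, and Boolean
  operators are trivial. The fixpoint cases hold because a pointwise
  inclusion between monotone maps on~$\Pow W$ passes to their least and
  greatest fixpoints. For the modalities, let
  $w\in\Sem{\tr\phi}^\sigma_K$.

  \emph{Case $\phi=[C,O]_b\,\psi$.} We show that
  $m_C=(q_{j,b},0)_{j\in C}$ is a witness. Let~$m$ be an $O$-move
  extending~$m_C$, with tokens~$t$. Since
  $w\models\Ans_\Sigma(\Diamond\top)$, Lemma~\ref{lem:answer} gives
  $\Out(w,t)\neq\emptyset$, and hence $f^w(m)\in\Out(w,t)$. That is,
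  $w\to^{n+2}u\to f^w(m)$ for some~$u$ satisfying all tokens of~$m$. By
  the choice of~$m$, we have
  $u\models\widehat O\land\bigwedge_{j\in C}q_{j,b}$. The second
  conjunct of~$\tr\phi$ now yields
  $f^w(m)\in\Sem{\tr\psi}^\sigma_K\subseteq\Sem{\psi}^\sigma_S$.

  \emph{Case $\phi=\cd{C,O}\psi$.} Let $m_C=(t_j,z_j)_{j\in C}$ be any
  joint move of~$C$. By Lemma~\ref{lem:answer}, there are $r\in O$ and
  states $u,w'$ such that
  \[
    w\to^{n+2}u\to w',\qquad
    u\models\bigwedge_{j\in C}t_j\land\bigwedge_{j\in\Ag(O)}p_{j,r_j},
    \qquad w'\in\Sem{\tr\psi}^\sigma_K\subseteq\Sem{\psi}^\sigma_S.
  \]
  Extend~$m_C$ to an $O$-move~$m$ by letting each $j\in\Ag(O)$ play
  $(p_{j,r_j},0)$ and each remaining agent play a move $(\top,z_j)$.
  As~$\chi$ has no grand coalition diamonds, at least one agent remains,
  so we can arrange that the second components of~$m$ sum to~$w'$. The
  tokens~$t$ of~$m$ all hold at~$u$. Hence $w'\in\Out(w,t)$, and
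  $f^w(m)=w'\in\Sem{\psi}^\sigma_S$.
\end{proof}

Together, the two lemmas give the theorem of Humml, Schr\"oder, and
Pattinson.

\begin{theorem}\label{thm:main}
  Satisfiability in the AMCDES (as in Definition~\ref{def:syntax}, with
  at least one agent and one atom) is \ET-complete. This holds for each
  fixed set of agents, and also when the list of agents is part of the
  input.
\end{theorem}
\begin{proof}
  Eliminating grand coalition diamonds (Remark~\ref{rem:normal}) and
  then translating takes polynomial time. By Lemmas~\ref{lem:sound}
  and~\ref{lem:complete}, this is a reduction to satisfiability in the
  modal $\mu$-calculus. The upper bound follows by
  Theorem~\ref{thm:classical}(\ref{it:upper}).

  For the lower bound, let $O=\{()\}$ with $\Ag(O)=\emptyset$. In a
  CGSES, $[\emptyset,O]$ and $\langle\emptyset,O\rangle$ are the
  modalities $\Box$ and~$\Diamond$ of the serial relation that links
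  each~$w$ to all outcomes~$f^w(m)$. Every finite serial Kripke model
  over~$\At$ arises in this way: let agent~$1$ pick the successor, give
  the other agents one move each, and interpret explicit moves
  arbitrarily. So Theorem~\ref{thm:classical}(\ref{it:lower}) applies.
\end{proof}

\begin{remark}\label{rem:grand}
  The singleton condition of Definition~\ref{def:syntax} was used only in
  Remark~\ref{rem:normal}, so the proof also covers disjunctive grand
  coalition \emph{boxes}. It does not cover disjunctive grand coalition
  diamonds. For example, with one agent and $O=\{r,r'\}$, the formula
  \[
    \cd{\emptyset,O}(p\land q)\land\cd{\emptyset,O}(p\land\neg q)
    \land\cd{\emptyset,O}\neg p
  \]
  asks two moves to have three different outcomes, and is
  unsatisfiable. Its translation is a conjunction of three satisfiable
  formulae of the form~$\Diamond\theta$, and is therefore satisfiable.
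\end{remark}

\section{Conclusions}

We have reproved the \ET-completeness of AMCDES satisfiability through a
polynomial-time reduction to the modal $\mu$-calculus. Since the
translation changes only the modalities, it also applies to fragments.
For instance, it reduces the fixpoint-free fragment to the basic modal
logic~K, which is in \textsc{PSpace}~\cite{Ladner77}; this bound is also
noted in~\cite{HSP23}. The reduction does not supply the tableau rules
of~\cite{HSP23}, which have further uses in proof theory. Extending the
logic by disjunctive grand coalition diamonds, a question raised there,
would require a different translation (Remark~\ref{rem:grand}).

\end{document}
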